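\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\At}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Pushing Boolean Constraints\\ in Concept Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraints make concept extraction feasible because one evaluation can prune many concepts.
We determine how much of the available pruning an algorithm can find, for every Boolean formula
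over monotone and anti-monotone constraints given as black boxes. Let $n$ be the smaller dimension
of the data matrix, and suppose that $s$ well-chosen evaluations would suffice. If no restriction
of the formula is the conjunction of a monotone and an anti-monotone constraint, or its negation,
then $n\,s^{O(1)}$ evaluations are enough. For every other formula the optimal number is
\[ 2^{(1+o(1))\sqrt{n\ln s}} \qquad\text{for } n^{\omega(1)}\le s\le 2^{o(n)}, \]
and the order of the exponent remains correct down to $s=n^4$. We also find the sharp exponent in
terms of the number of concepts. One deterministic algorithm attains both exponents, and the lower
bounds are unconditional and hold for randomized algorithms. The main tool is a balanced form, with
the optimal constant, of a theorem of Hunter, Milojevi\'c, Sudakov and Tomon on disjoint pairs of
sets.

\medskip\noindent\textbf{Keywords:} Data mining, Formal concepts, Constraints, Transposition,
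Query complexity.
\end{abstract}

\section{Motivations}

A gene expression study produces a binary matrix with one row per experiment and one column per
gene. Its maximal all-ones submatrices, the formal concepts, point to groups of genes that are
active together. There are usually too many concepts to inspect. The biologist therefore states a
constraint on the genes and on the experiments, and the extraction algorithm tries to \emph{push}
it, that is, to decide whole regions of the search space from a few evaluations.

Jeudy and Rioult~\cite{JR04,JR05} proposed to carry out this search in the transposed matrix, since
experiments are far fewer than genes. They showed that a constraint can be projected from one side
of the matrix to the other. Projection commutes with the Boolean connectives and exchanges monotone
and anti-monotone constraints. Every Boolean formula over such constraints thus becomes a formula of
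the same kind on the smaller side.

This says which pruning steps are valid. It leaves open whether an algorithm can find the useful
ones. If a few evaluations would decide all the concepts, how many are needed by someone who does
not know where to make them? And does the answer depend on the number of genes, or only on the
number of experiments?

\subsection{Our contribution}

For a single anti-monotone constraint on itemsets the answer is classical. The evaluations that
cannot be avoided form the border~\cite{MT97}, and Dualize and Advance~\cite{G03} makes a number of
evaluations polynomial in the size of the border and the number of items. See~\cite{AAM14} for an
extension to taxonomies.

With several constraints, two difficulties appear.
\begin{enumerate}
\item The constraints interact. A region may be prunable for several reasons, and pushing one
constraint can weaken the pruning offered by another~\cite{BJ00}.
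\item Borders no longer measure the necessary work. Two evaluations can suffice although both
constraints have exponential borders (Example~\ref{ex:two}).
\end{enumerate}
DualMiner~\cite{BGKW03} pushes a monotone and an anti-monotone constraint together,
D-Miner~\cite{BRB04} pushes a monotone constraint on each side of a concept, and De~Raedt et
al.~\cite{DJLM02} decompose general formulas into version spaces. To our knowledge, no algorithm was
known to make $2^{o(n)}$ evaluations whenever polynomially many suffice. Nor was it known that a
polynomial number is impossible.

We prove both statements, find the leading constant in the exponent, and identify exactly the
formulas to which they apply (Theorem~\ref{th:main}). The bounds involve only the smaller dimension
of the matrix. We compare an algorithm with the best algorithm for each instance, as in the instance
optimality of Fagin, Lotem and Naor~\cite{FLN03}. As in~\cite{MT97,G03}, the cost is the number of
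evaluations. Running time is discussed in Section~\ref{sec:use}.

The closest mathematical result is due to Hunter, Milojevi\'c, Sudakov and
Tomon~\cite[Theorem~1.10]{HMST}, who build on Alon and Frankl~\cite{AF85}. If a fraction
$\delta\le1/2$ of the pairs from two families of subsets of an $n$-set are disjoint, they find
cross-disjoint subfamilies whose relative sizes have product $2^{-O(\sqrt{n\log(1/\delta)})}$.
We reduce constraint pushing to a statement of this type. Their sampling argument then gives the
right order of the exponent, and we reuse it in Proposition~\ref{pr:N}. For the sharp constant in
terms of $n$ we give a different argument, based on entropy (Proposition~\ref{pr:n}). Square roots of
the same kind occur, in other models, in the learning of DNF formulas~\cite{HR05} and in the
communication complexity of disjointness~\cite{BFS86,BGK15}.

Section~\ref{sec:def} gives the definitions and states the main theorem. Section~\ref{sec:push}
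proves the upper bounds and Section~\ref{sec:limits} the lower bounds. Section~\ref{sec:use} gives a
simpler strategy that also handles areas and averages, and examines what happens on wide matrices
when constraints are not projected. Section~\ref{sec:conc} concludes.

\section{Definitions}\label{sec:def}

We write $\log$ for the binary logarithm, $\ln$ for the natural one, and $[n]=\{1,\dots,n\}$. The
truth value of a statement $S$ is $\mathbf 1[S]$.

\subsection{Galois connection}

A \textbf{database} is a relation between a set $\At$ of attributes (genes) and a set $\Ob$ of
objects (experiments). For $O\subseteq\Ob$, let $f(O)$ be the set of attributes common to all objects
of $O$. For an itemset $A\subseteq\At$, let $g(A)$ be the set of objects having all attributes of
$A$. A \textbf{concept} is a pair $(A,O)$ with $A=f(O)$ and $O=g(A)$. We call $A$ its intent and $O$
its extent, and we often identify a concept with its intent.

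Ordered by inclusion of intents, the concepts form a lattice $L$. Meets intersect intents, and joins
intersect extents. Put
\[ N=|L|,\qquad n=\min(|\At|,|\Ob|). \]
Both $(A,O)\mapsto A$ and $(A,O)\mapsto\Ob\setminus O$ are order embeddings. This gives the following
property, which is how transposition enters our proofs.

\begin{property}\label{pp:embed}
There is a map $\iota:L\to2^{[n]}$ such that $z\le x$ if and only if $\iota(z)\subseteq\iota(x)$.
In particular $N\le2^n$, and a chain of $L$ has at most $n+1$ elements.
\end{property}

\subsection{Constraints}

A monotone constraint on intents is an increasing map $L\to\{0,1\}$. A monotone constraint on extents
is a decreasing one, and anti-monotone constraints behave in the opposite way~\cite{JR05}. After
moving negations into the formula, every Boolean combination of such constraints has the form
\[ \CC(x)=\varphi(c_1(x),\dots,c_k(x)), \]
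with $\varphi:\{0,1\}^k\to\{0,1\}$ and all $c_i:L\to\{0,1\}$ increasing.

An algorithm is given the database and $\varphi$. It must find $\{x\in L:\CC(x)=1\}$. It has access
to the $c_i$ only through \textbf{tests}: the test $(i,z)$ returns $c_i(z)$.

\begin{definition}[Certificate]
After some tests, the value $c_i(x)$ is \textbf{known} if a test $(i,z)$ returned $1$ with $z\le x$,
or returned $0$ with $z\ge x$. The concept $x$ is \textbf{settled} if $\varphi$ is constant on the
vectors that agree with the values known at $x$. A \textbf{certificate} is a set of tests whose
answers settle every concept. The smallest size of a certificate is denoted by $\sigma$.
\end{definition}

\begin{property}
On a given instance, $\sigma$ is the least number of tests made by any algorithm that is correct on
all instances.
\end{property}

\begin{proof}
If $c_i(x)$ is unknown, we can set $c_i$ to $1$ on all $y\ge x$, or to $0$ on all $y\le x$. The map
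stays increasing and no answer changes. So a correct algorithm cannot stop while a concept is
unsettled. Conversely, an algorithm may try one particular certificate first, and test everything if
that fails.
\end{proof}

\begin{example}\label{ex:two}
Take $n$ objects and $n$ attributes, where object $j$ lacks only attribute $j$. Every itemset is then
an intent. Fix an attribute $a$ and let $\CC=c\wedge\neg d$, where
\[ c(A)=\mathbf 1[a\in A\text{ and }|A|>n/2],\qquad d(A)=\mathbf 1[a\in A\text{ or }|A|>n/2]. \]
The borders of $c$ and $d$ both have size $2^{n-o(n)}$. Yet the two answers $d(\{a\})=1$ and
$c(\At\setminus\{a\})=0$ settle every concept.
\end{example}

\begin{definition}[Corner]
The formula $\varphi$ has a \textbf{corner} if fixing all but two of its variables can produce the
function $c\wedge\neg d$ or its negation.
\end{definition}

The query of D-Miner, a monotone constraint on the intent together with a monotone constraint on the
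extent, is itself a corner. Increasing formulas and decreasing formulas have no corner. Neither do
symmetric ones, such as parity or ``exactly two of the $c_i$ hold''.

\subsection{Problem definition}

Let $Q_\varphi(n,s)$ be the least $T$ such that some deterministic algorithm makes at most $T$ tests
on every instance with smaller dimension at most $n$ and with $\sigma\le s$. Define
$Q^*_\varphi(N,s)$ in the same way for databases with at most $N$ concepts. We always take $s\ge1$.
The problem is to determine these two quantities.

\begin{theorem}\label{th:main}
Fix a formula $\varphi$ with $k$ variables.
\begin{enumerate}
\item If $\varphi$ has no corner, then $Q_\varphi(n,s)=O(n\,s^{4k})$.
\item If $\varphi$ has a corner and $n^4\le s\le2^{o(n)}$, then
$Q_\varphi(n,s)=2^{\Theta(\sqrt{n\log s})}$. If moreover $s=n^{\omega(1)}$, then
\[ Q_\varphi(n,s)=2^{(1+o(1))\sqrt{n\ln s}}. \]
\item If $\varphi$ has a corner and $(\log N)^{\omega(1)}\le s\le N^{o(1)}$, then
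\[ Q^*_\varphi(N,s)=2^{(1+o(1))\sqrt{\log N\,\log s}}. \]
\end{enumerate}
The algorithms are not given $s$. The lower bounds also hold for randomized algorithms that are given
$s$ and need only succeed with probability $2/3$ on instances with $\sigma\le s$.
\end{theorem}

Part~2 does not follow from part~3 and $N\le2^n$: its exponent is smaller by the factor
$\sqrt{\ln2}$.

\section{Pushing constraints}\label{sec:push}

\subsection{Definitions and properties}

We look for tests that help whatever their answer. One answer should give information on many
unsettled concepts. The other should rule out many of the places where a useful test could be hidden.
The second kind of progress is borrowed from halving algorithms in exact learning~\cite{H95}.

For later use we work in any finite lattice $\Lambda$. Tests are allowed anywhere in $\Lambda$, and a
given subset $R\subseteq\Lambda$ has to be settled. For Theorem~\ref{th:main}, $R=\Lambda=L$.

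\begin{definition}[Rectangle constant]
For $0<\delta<1$, let $\kappa(\delta)$ be the largest number with the following property. Let
$X,Z\subseteq\Lambda$ be nonempty, with $z\le x$ for at least $\delta|X||Z|$ pairs
$(x,z)\in X\times Z$. Then there are $X'\subseteq X$ and $Z'\subseteq Z$ with
$|X'|\ge\kappa(\delta)|X|$ and $|Z'|\ge\kappa(\delta)|Z|$ such that $z\le x$ for all
$(x,z)\in X'\times Z'$.
\end{definition}

The function $\kappa$ is positive and nondecreasing. It does not change when the order of $\Lambda$
is reversed.

\begin{proposition}\label{pr:algo}
There is a deterministic algorithm which, for every formula, settles $R$ with
\[ O\!\left(\frac{k\,\log^2(2s|\Lambda|)}{\kappa(1/(4s))}\right) \]
tests whenever some $s$ tests settle $R$.
\end{proposition}

\begin{proof}
The algorithm keeps a guess $\hat s$, initially $1$, and runs rounds until $R$ is settled. Let $U$ be
the set of unsettled elements of $R$ at the start of a round, and let $\theta=|U|/(2\hat s)$. For each
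$i$, the round makes an upward and a downward sweep.

The upward sweep maintains the sets
\begin{align*}
X&=\{x\in U: c_i(x)\text{ is unknown}\},\\
Z&=\{z\in\Lambda: c_i(z)\text{ is not known to be }0,\text{ and }|\{x\in X:x\ge z\}|\ge\theta\}.
\end{align*}
While $Z\ne\emptyset$, it tests $c_i$ at an element $y$ that maximizes
\begin{equation}\label{eq:choice}
\min\left(\frac{|\{x\in X:x\ge y\}|}{|X|},\ \frac{|\{z\in Z:z\le y\}|}{|Z|}\right).
\end{equation}
The downward sweep is the same with the order reversed and with $0$ and $1$ exchanged. If more than
half of $U$ is unsettled at the end of the round, $\hat s$ is doubled.

\emph{Length of a sweep.} While $Z\neq\emptyset$, the set $X$ is nonempty, and the density of pairs
with $z\le x$ is at least $\theta/|X|\ge1/(2\hat s)$. Put $\kappa=\kappa(1/(2\hat s))$ and take
$X',Z'$ as in the definition. The meet of $X'$ is above all of $Z'$, so the maximum
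in~\eqref{eq:choice} is at least $\kappa$. The answer $1$ removes at least a fraction $\kappa$ of
$X$, and the answer $0$ removes at least a fraction $\kappa$ of $Z$. Neither set grows during the
sweep. Hence the sweep makes at most $2(1+\ln|\Lambda|)/\kappa$ tests.

\emph{Number of rounds.} Fix $s$ tests that settle $R$. Let $(i,z)$ be one of them, with answer $1$.
The value $c_i(z)$ is never known to be $0$. So when the upward sweep ends, fewer than $\theta$
elements $x\in U$ above $z$ have $c_i(x)$ unknown. Tests with answer $0$ are symmetric. An element
that is still unsettled must lack a value supplied by one of the $s$ tests. Thus at most $s\theta$
elements are unsettled after the round, and $s\theta\le|U|/2$ once $\hat s\ge s$.

It follows that $\hat s\le2s$ throughout. At most $1+\log s$ rounds double the guess, and at most
$1+\log|\Lambda|$ rounds halve $U$.
\end{proof}

\subsection{Rectangles and the number of concepts}

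The next proof is the sampling argument of~\cite{AF85,HMST}, carried out in an arbitrary lattice.

\begin{proposition}\label{pr:N}
If $|\Lambda|\le N$, then $\kappa(\delta)\ge\frac{\delta}{2}\,2^{-\sqrt{\log(2N)\log(1/\delta)}}$.
\end{proposition}

\begin{proof}
For $y\in\Lambda$, let $\xi(y)$ be the fraction of $X$ above $y$, and $\zeta(y)$ the fraction of $Z$
below $y$. Let $y$ be the meet of $t$ independent uniform elements of $X$. An element $z$ is below
$y$ exactly when it is below all $t$ of them, so $\Ex\,\zeta(y)\ge\delta^t$ by convexity.

For each $y_0$ we have $\Pr[y=y_0]\le\xi(y_0)^t$. Therefore, for every $\eta>0$,
\begin{equation}\label{eq:meet}
\Pr[\xi(y)<\eta]<N\eta^t .
\end{equation}
Take $\eta=\delta(2N)^{-1/t}$. Outcomes with $\xi(y)<\eta$ contribute less than $\delta^t/2$ to
$\Ex\,\zeta(y)$. So some outcome has both $\xi(y)\ge\eta$ and $\zeta(y)\ge\delta^t/2$. Let $X'$ and
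$Z'$ be the elements above and below it, and choose
$t=\lceil\sqrt{\log(2N)/\log(1/\delta)}\,\rceil$.
\end{proof}

Propositions~\ref{pr:algo} and~\ref{pr:N} give the upper bound in part~3 of Theorem~\ref{th:main}.
Since $N\le2^n$, they also give the bound $2^{O(\sqrt{n\log s})}$ in part~2.

\subsection{Rectangles and the smaller dimension}

For families $\X,\Y$ of subsets of $[n]$, let $\dis(\X,\Y)$ be the number of disjoint pairs in
$\X\times\Y$. When it is positive, put
\[ \lambda(\X,\Y)=\ln\frac{|\X||\Y|}{\dis(\X,\Y)}\ \ge0 . \]

\begin{proposition}\label{pr:n}
Suppose that $\lambda(\X,\Y)\le\lambda_0$, where $\ln n=o(\lambda_0)$ and $\lambda_0=o(n)$. Then there
are $\X'\subseteq\X$ and $\Y'\subseteq\Y$ such that every pair in $\X'\times\Y'$ is disjoint and
\[ \min\left(\frac{|\X'|}{|\X|},\frac{|\Y'|}{|\Y|}\right)\ge2^{-(1+o(1))\sqrt{n\lambda_0}} . \]
\end{proposition}

A bound on the product of the two fractions would not give the sharp exponent, since
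\eqref{eq:choice} involves their minimum. We remove the intersections one block of coordinates at a
time. The next lemma treats one block, and lets us set a price on the losses in each family. We then
adjust the prices from block to block to keep the losses balanced. Put $E=2\ln(n+1)+4$.

\begin{lemma}\label{le:block}
Let $\dis(\X,\Y)>0$, let $K\subseteq[n]$, and let $\alpha,\beta>0$ with $\alpha+\beta<1$. There are
$\X'\subseteq\X$ and $\Y'\subseteq\Y$ with $\dis(\X',\Y')>0$ such that $x\cap y\cap K=\emptyset$ for
all $(x,y)\in\X'\times\Y'$, and
\[
\lambda(\X',\Y')+\alpha\ln\frac{|\X|}{|\X'|}+\beta\ln\frac{|\Y|}{|\Y'|}
\ \le\ \lambda(\X,\Y)+\frac{(\ln2)^2\alpha\beta}{1-\alpha-\beta}\,|K|+E .
\]
\end{lemma}

\begin{proof}
Entropy $H$ and mutual information $I$ use natural logarithms. For a random disjoint pair
$(x,y)\in\X\times\Y$, and for a pair of families, define
\begin{align*}
\Phi&=(1-\alpha)H(x)+(1-\beta)H(y)-H(x,y),\\
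\Psi(\X,\Y)&=(1-\alpha)\ln|\X|+(1-\beta)\ln|\Y|-\ln\dis(\X,\Y).
\end{align*}
Let $\mu=(\ln2)^2\alpha\beta/(1-\alpha-\beta)$. The inequality to be proved is
$\Psi(\X',\Y')\le\Psi(\X,\Y)+\mu|K|+E$. We start from a uniformly random disjoint pair, for which
$\Phi\le\Psi(\X,\Y)$.

\emph{One coordinate.} Let $j\in K$. Put $\xi=\mathbf 1[j\in x]$ and $\eta=\mathbf 1[j\in y]$, with
means $p$ and $q$ under the current distribution. If $pq=0$, do nothing. Otherwise introduce an
auxiliary bit $B$, in the manner of the information-theoretic treatment of
disjointness~\cite{BJKS04}. Set $B=1$ if $\xi=1$, and $B=0$ if $\eta=1$. If $\xi=\eta=0$, let $B$ be
an independent coin that equals $1$ with probability
\[ \theta=\frac{\alpha p}{\alpha p+\beta q}. \]
Given $B=1$, the coordinate $j$ is never in $y$. Given $B=0$, it is never in $x$.

Conditioning on $B$ changes $\Phi$, on average, by
\[ \Delta=I(x,y;B)-(1-\alpha)I(x;B)-(1-\beta)I(y;B). \]
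We have $I(x,y;B)=I(\xi,\eta;B)$, $I(x;B)\ge I(\xi;B)$ and $I(y;B)\ge I(\eta;B)$. Given $B$, one of
$\xi$ and $\eta$ is constant, so
\[ I(\xi,\eta;B)-I(\xi;B)-I(\eta;B)=I(\xi;\eta\mid B)-I(\xi;\eta)=-I(\xi;\eta). \]
Hence $\Delta\le\alpha I(\xi;B)+\beta I(\eta;B)-I(\xi;\eta)$.

Mutual information is at most the mean divergence of the conditional laws from any fixed law. Given
$\eta=0$, we use the law of the coin as that fixed law. Given $\eta=1$, the bit $\xi$ is constant.
This yields
\[ I(\xi;B)\le I(\xi;\eta)+I(\xi;B\mid\eta)\le I(\xi;\eta)+p\ln\frac1\theta . \]
In the same way, $I(\eta;B)\le I(\xi;\eta)+q\ln\frac1{1-\theta}$. The pair $(\xi,\eta)$ avoids the
value $(1,1)$, which has mass $pq$ under the product of its marginals. So
$I(\xi;\eta)\ge-\ln(1-pq)\ge pq$.

Finally, the binary entropy $h(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$ satisfies the
standard inequality $h(\theta)\le2\ln2\,\sqrt{\theta(1-\theta)}$ (see~\cite{L91}). Altogether,
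\begin{align*}
\Delta&\le(\alpha p+\beta q)\,h(\theta)-(1-\alpha-\beta)\,pq\\
&\le2\ln2\,\sqrt{\alpha\beta}\,\sqrt{pq}-(1-\alpha-\beta)\,pq\ \le\ \mu,
\end{align*}
where the last step maximizes a quadratic in $\sqrt{pq}$. We condition on a value of $B$ for which
$\Phi$ increases by at most $\mu$.

Do this for each $j\in K$ in turn. Supports only shrink. So in the final distribution, no possible
value of $x$ meets any possible value of $y$ inside $K$, and $\Phi\le\Psi(\X,\Y)+\mu|K|$.

\emph{Return to families.} Let $P_1,P_2$ be the final marginals, and consider the random integers
$a=\lfloor-\ln P_1(x)\rfloor$ and $b=\lfloor-\ln P_2(y)\rfloor$. Let $\X_a$ and $\Y_b$ be the
corresponding level sets in the two supports. Then $|\X_a|\le e^{a+1}$ and $\Ex\,a\le H(x)\le n$, so
$\Ex\ln|\X_a|\le H(x)+1$. A nonnegative integer variable of mean at most $n$ has entropy at most
$1+\ln(n+1)$, by comparison with the geometric law. The same bounds hold for $b$. Thus
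\[ H(x,y)\le H(a)+H(b)+H(x,y\mid a,b)\le2+2\ln(n+1)+\Ex\ln\dis(\X_a,\Y_b). \]
It follows that $\Ex\,\Psi(\X_a,\Y_b)\le\Phi+E$. Some value of $(a,b)$ gives the required families.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:n}]
Fix $\eps\in(0,1)$. Let $J\to\infty$ slowly enough that $J\ln n=o(\lambda_0)$ and
$J^2\lambda_0=o(n)$. Split $[n]$ into $J$ blocks of size at most $\lceil n/J\rceil$, and put
\[ \tau=\frac{(\ln2)^2\lceil n/J\rceil}{1-\eps},\qquad z_0=\frac1{2\tau},\qquad
z_j=z_{j-1}-\tau z_{j-1}^2 . \]
The $z_j$ are positive and decreasing, and
\[ \frac1{\tau z_j}=\frac1{\tau z_{j-1}}+\frac1{1-\tau z_{j-1}} . \]
The sequence $\tau z_j$ does not depend on $n$. By the last identity it tends to $0$, and hence
$1/(\tau z_j)\sim j$. Define $S>0$ by $z_JS^2=\lambda_0+(J+1)E$. Then
\[ S=(1+o(1))\ln2\,\sqrt{\frac{n\lambda_0}{1-\eps}}, \]
and $2z_0S=O(J\sqrt{\lambda_0/n})\le\eps$ for large $n$.

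We treat the blocks one after another. For the current families $\X',\Y'$, define the remaining
budgets
\[ u=S-\ln\frac{|\X|}{|\X'|},\qquad v=S-\ln\frac{|\Y|}{|\Y'|}. \]
When $j$ blocks remain, we maintain
\begin{equation}\label{eq:inv}
u>0,\qquad v>0,\qquad \lambda(\X',\Y')+(j+1)E\le z_j\,uv .
\end{equation}
This holds at the start, when $j=J$.

If $j\ge1$, apply Lemma~\ref{le:block} to the current families and the next block, with
$\alpha=z_{j-1}v$ and $\beta=z_{j-1}u$. Note that $\alpha+\beta\le2z_0S\le\eps$. Let $\X'',\Y''$ be
the resulting families, and let $u',v'\ge0$ be the amounts by which the budgets decrease. Then
\begin{align*}
\lambda(\X'',\Y'')+jE&\le z_juv+\tau\alpha\beta-\alpha u'-\beta v'\\
&=z_{j-1}(uv-vu'-uv').
\end{align*}
The left side is positive, so $u'<u$ and $v'<v$. The right side is at most $z_{j-1}(u-u')(v-v')$.
This is~\eqref{eq:inv} for $j-1$.

When no block remains, all pairs are disjoint and both budgets are positive. Each family has
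therefore kept a fraction at least $e^{-S}$. As $\eps$ was arbitrary, the proposition follows.
\end{proof}

By Property~\ref{pp:embed}, $z\le x$ holds in $L$ exactly when $\iota(z)$ and $[n]\setminus\iota(x)$
are disjoint. Taking $\lambda_0=\ln(4s)$, we get
\[ \kappa(1/(4s))\ge2^{-(1+o(1))\sqrt{n\ln s}}\qquad\text{for }n^{\omega(1)}\le s\le2^{o(n)}. \]
With Proposition~\ref{pr:algo}, this proves the sharp upper bound in part~2 of
Theorem~\ref{th:main}. The matching lower bound of Section~\ref{sec:limits} shows in turn that the
constant in Proposition~\ref{pr:n} is optimal.

\subsection{Formulas without corners}

Write $\mathbf c(x)=(c_1(x),\dots,c_k(x))$. Call an interval $[a,b]$ of $L$ \textbf{uniform} if
$\varphi$ is constant on the interval $[\mathbf c(a),\mathbf c(b)]$ of $\{0,1\}^k$. The $2k$ tests at
$a$ and $b$ decide whether $[a,b]$ is uniform. If it is, they settle all its elements. A subinterval
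of a uniform interval is uniform.

\begin{lemma}\label{le:few}
If $\varphi$ has no corner and $\sigma\le s$, there are at most $(s+1)^{2k}$ maximal uniform
intervals.
\end{lemma}

\begin{proof}
Suppose that $\varphi$ is constant on $[u,v]$ and on $[v,w]$, where $u\le v\le w$ in $\{0,1\}^k$.
Then it is constant on a maximal chain from $u$ to $w$. Exchanging two consecutive steps of this
chain replaces one middle vertex of a square by the other. The other three vertices of the square
have the same value, and there is no corner, so the new vertex has that value too. Such exchanges
produce every maximal chain from $u$ to $w$. Hence $\varphi$ is constant on $[u,w]$. Consequently, if
$[a,b]$ and $[b,b']$ are uniform, so is $[a,b']$.

Fix a certificate of size at most $s$ and a maximal uniform interval $[a,b]$. For each $i$ such that
the certificate shows $c_i(b)=0$, choose one of its tests $(i,z_i)$ with $z_i\ge b$ and answer $0$.
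Let $b'$ be the meet of the chosen $z_i$, or the top element if there are none. Every vector of
$[\mathbf c(b),\mathbf c(b')]$ agrees with the values that the certificate gives at $b$. Since $b$ is
settled, $[b,b']$ is uniform. Then $[a,b']$ is uniform, and maximality gives $b=b'$. So there are at
most $(s+1)^k$ possibilities for $b$. The argument for $a$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, part 1]
We merge examples as in the Horn learner of~\cite{AFP92}. Keep a list of uniform intervals whose
endpoints have been tested. While some concept $x$ lies in none of them, go through the entries
$[a,b]$ and test whether $[a\wedge x,b\vee x]$ is uniform. Replace the first entry for which it is by
this larger interval. If there is no such entry, test $x$ and append $[x,x]$.

Two entries never lie in the same maximal uniform interval. Otherwise, since entries only grow, the
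concept that created the later entry could have been merged into the earlier one. By
Lemma~\ref{le:few}, the list has at most $M=(s+1)^{2k}$ entries. The successive endpoints of an entry
form a chain, so it is enlarged at most $n$ times. There are thus at most $(n+1)M$ iterations, each
with $O(kM)$ tests.
\end{proof}

\section{Limits of constraint pushing}\label{sec:limits}

It is enough to prove the lower bounds for $\CC=c\wedge\neg d$. Indeed, if $\varphi$ has a corner, we
take the other $k-2$ constraints to be constant. Each is certified by one test at the top or the
bottom of the lattice. The solution set is then that of $c\wedge\neg d$, or its complement.

In our instances $d$ is fixed and may be revealed to the algorithm. The constraint $c$ combines a few
useful prunings, placed at random, with many weak ones that conceal them.

\subsection{Hiding a certificate}

Let $P\subseteq\Lambda$ be nonempty, let $D\subseteq\Lambda$ be closed downwards, and let $\HH$ be a
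random subset of $\Lambda$. Let $p$ be uniform in $P$ and independent of $\HH$. Define two increasing
constraints:
\[
c^{0}(y)=\mathbf 1[\,y\notin D\text{ and }y\not\le H\text{ for all }H\in\HH\,],\qquad
c^{1}(y)=c^{0}(y)\vee\mathbf 1[y\ge p].
\]

\begin{lemma}\label{le:hide}
Suppose that:
\begin{enumerate}
\item[(a)] each $y\in D$ is above at most $\eps|P|$ elements of $P$;
\item[(b)] each $y\notin D$ is below some member of $\HH$ with probability at most $\eps$;
\item[(c)] with probability at least $9/10$, the constraint $c^0\wedge\neg d$ has no solution,
$c^1\wedge\neg d$ has the single solution $p$, and both have certificates of size at most $s$.
\end{enumerate}
Then an algorithm that makes at most $T$ tests and succeeds with probability $2/3$ on all instances
with $\sigma\le s$ must have $T\ge1/(5\eps)$.
\end{lemma}

\begin{proof}
Stop the algorithm after $T$ tests on every input. Fix its random bits and run it with
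$c(y)=\mathbf 1[y\notin D]$. The tests of this run do not depend on $\HH$ or $p$. By (a) and (b), each
of them has probability at most $\eps$ of being answered differently by $c^0$ or by $c^1$. So the runs
on $c^0$ and $c^1$ coincide with probability at least $1-T\eps$.

By (c), the probabilities of reporting no solution in these two runs differ by at least
$\frac9{10}\cdot\frac13-\frac1{10}=\frac15$. Hence $T\eps\ge1/5$.
\end{proof}

\subsection{The smaller dimension}

Split $m=qr$ attributes into $r$ blocks of size $q\ge2$, and let $\Lambda=2^{[m]}$. A
\textbf{transversal} is an itemset with exactly one attribute in each block. The next construction
adapts the usual extremal example for disjointness, made of small random sets~\cite{BFS86,HMST}. It
uses only the size and inclusion constraints considered in~\cite{JR05}.

\begin{proposition}\label{pr:trans}
Let $w\ge1$ be an integer, let $0<\rho<1$, and put
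\[ \delta=(1-1/q)^w,\qquad \ell=\lceil(r\ln q+3)/\delta\rceil . \]
The hypotheses of Lemma~\ref{le:hide} can be met with $P$ the set of transversals,
\[ \eps=\max\{\rho^r,\ \ell(1-\rho)^w\}\qquad\text{and}\qquad s=m^2+r\ell+2 . \]
\end{proposition}

\begin{proof}
Let $d(A)=1$ when $A$ has two attributes in the same block. Let $D=\{A:|A|\le\rho m\}$. Let $\HH$
consist of $\ell$ independent sets, each obtained from $[m]$ by deleting $w$ attributes drawn
uniformly with replacement.

By the inequality of arithmetic and geometric means, a member of $D$ contains at most $(\rho q)^r$ of
the $q^r$ transversals. This gives (a). A set outside $D$ escapes $w$ deletions with probability at
most $(1-\rho)^w$. This gives (b).

A fixed transversal lies in a given random set with probability $\delta$. So every transversal lies
in some member of $\HH$ with probability at least $1-q^re^{-\delta\ell}\ge1-e^{-3}>9/10$. Assume that
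this happens. An itemset with $d=0$ is contained in a transversal, hence in a member of $\HH$.

Testing $d$ on the pairs inside blocks rejects all itemsets with $d=1$. For $c^0$, the tests at the
members of $\HH$ return $0$ and reject all the others. For $c^1$, note that an itemset $A\ne p$ with
$d(A)=0$ misses some $a\in p$. So the tests at the sets $H\setminus\{a\}$, for $H\in\HH$ and
$a\in p$, which all return $0$, reject every such $A$. Two more tests accept $p$. This gives (c).
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:main}, part 2]
Let $n^4\le s\le2^{o(n)}$ and put $\lambda=\ln(s/n^3)$, so that $\lambda\ge\frac14\ln s$. Apply
Proposition~\ref{pr:trans} with
\[ q=\lceil\sqrt{n/\lambda}\,\rceil+1,\qquad r=w=\lfloor n/q\rfloor,\qquad\rho=1/2 . \]
Here $m\le n$, and $2^{[m]}$ is the concept lattice of an $m\times m$ database, as in
Example~\ref{ex:two}.

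We have $\delta\ge e^{-r/(q-1)}\ge e^{-\lambda}$, so $\ell\le2ne^\lambda$ for large $n$. Including the
tests of the constant constraints, the certificates have size at most
$n^2+2n^2e^\lambda+k\le s$. Lemma~\ref{le:hide} gives $T\ge2^r/(5\ell)\ge2^r/s$. Since
$r\sim\sqrt{n\lambda}$ and $\log s=o(r)$,
\[ T\ge2^{(1-o(1))\sqrt{n\ln(s/n^3)}} . \]
Both lower bounds follow.
\end{proof}

\subsection{The number of concepts}

On Boolean lattices, part~2 rules out the larger constant of part~3. We attain it with a lattice of
subspaces.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}, part 3]
Let $q\ge4$ be a power of two and let $V=\mathbb F_q^{2t}$. The attributes are the points
(one-dimensional subspaces) of $V$ and one more symbol $\star$. For a subspace $W$, let $W^\star$
consist of $\star$ and the points of $W$. Let $\Lambda$ consist of the empty set, the singletons of
points, and all the sets $W^\star$.

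This family is closed under intersection and contains the full set. It is therefore the set of
intents of the database whose rows are its members. There are at most $4q^{j(2t-j)}$ subspaces of
dimension $j$, so
\[ |\Lambda|\le1+q^{2t}+4(2t+1)q^{t^2}\le q^{(t+1)^2}. \]

Let $d(A)=\mathbf 1[\star\in A]$, and let $P$ be the set of singletons of points. Let $D$ consist of
the empty set, $P$, and the sets $W^\star$ with $\dim W\le t$. Choose a uniform subspace $W_0$ of
codimension two. The $q+1$ hyperplanes that contain $W_0$ cover $V$. Let $\HH$ consist of the sets
$H^\star$ for these hyperplanes $H$.

A member of $D$ contains at most a fraction $q^{-t}$ of the points. A subspace of dimension at least
$t+1$ lies in at most a fraction $q^{-t-1}$ of all hyperplanes, and all hyperplanes are equally
likely to be chosen. So (a) and (b) hold with $\eps=2q^{-t}$.

One test of $d$ at $\{\star\}$ rejects all the sets $W^\star$. For $c^0$, the $q+1$ tests at the
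members of $\HH$ reject everything else.

For $c^1$, with probability at least $1-q^{-2}>9/10$ the point $p$ is outside $W_0$. It then lies in
exactly one chosen hyperplane $H_0$. Take coordinates in which $p$ is the first axis. The $(2t-1)q$
hyperplanes $G$ with equations $v_1=av_j$, for $j\ge2$ and $a\in\mathbb F_q$, avoid $p$ and cover all
other points. Test $c^1$ at the sets $(H_0\cap G)^\star$ and at the other $q$ members of $\HH$. All
these tests return $0$, and they reject the empty set and every point but $p$. Two more tests accept
$p$. So (c) holds with $2tq+3$ tests.

Given $N$ and $s$, let $q$ be the largest power of two not exceeding $s/\log N$, and let
$t=\lfloor\sqrt{\log N/\log q}\rfloor-1$. Then $\log q\sim\log s$ and $t\to\infty$. Also
$|\Lambda|\le N$, and $2tq+3+k\le s$ for large $N$. Lemma~\ref{le:hide} gives
\[ T\ge q^t/10=2^{(1-o(1))\sqrt{\log N\log s}}. \qedhere \]
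\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\section{Using the results}\label{sec:use}

\subsection{A sampling strategy}

The algorithm of Proposition~\ref{pr:algo} examines the whole lattice to choose a test. A much simpler
strategy loses only a factor of two in the exponent of part~3, and applies to more constraints.

Let the $c_i$ now be increasing \emph{real-valued} measures, and let
$\varphi:\mathbb R^k\to\{0,1\}$ be arbitrary. A test at $z$ gives a lower bound on $c_i$ above $z$
and an upper bound below $z$. A concept is settled when $\varphi$ is constant on the box defined by
its bounds. This covers the area constraint, through the measures $|A|$ and $-|O|$. It also covers
sums and averages of signed attribute values, through $|A|$ and the sums of the positive and negative
parts. Repeat the following steps until all concepts are settled.
\begin{enumerate}
\item Choose $t$ uniformly in $\{1,\dots,n+1\}$.
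\item Draw $t$ independent uniform unsettled concepts.
\item Intersect their intents to get their meet, and their extents to get their join. Test all $k$
measures at these two concepts.
\end{enumerate}

\begin{proposition}
If there is a certificate of size $s$, the expected number of tests is at most
$k\,(2ns)^{O(1)}\,2^{2\sqrt{\log(2N)\log(2s)}}$.
\end{proposition}

\begin{proof}
The certificate supplies $2s$ inequalities, each valid above or below one concept. Let $U$ be the set
of unsettled concepts. Let $\Pi$ count the pairs formed by some $x\in U$ and one of these inequalities
that applies at $x$ and is not implied by the current bounds at $x$. Then $|U|\le\Pi\le2sN$, and
$\Pi$ never increases.

While $U\ne\emptyset$, one inequality is paired with a set $X\subseteq U$ of at least $\Pi/(2s)$
concepts. By symmetry, assume that it is $c_i(x)\ge c_i(z)$ for $x\ge z$. Put
$t_0=\lceil\sqrt{\log(2N)/\log(2s)}\,\rceil\le n+1$. With probability at least
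$(2s)^{-t_0}/(n+1)$, the round chooses $t=t_0$ and draws all its concepts from $X$.

Given this, \eqref{eq:meet} shows that with probability at least $1/2$ their meet $y$ is below at
least $(2N)^{-1/t_0}|X|$ members of $X$. Since $y\ge z$, we have $c_i(y)\ge c_i(z)$, and the
corresponding pairs disappear. Each round thus reduces $\Pi$ in expectation by at least the fraction
\[ \pi=\frac{(2s)^{-t_0-1}(2N)^{-1/t_0}}{2(n+1)}
\ \ge\ \frac{2^{-2\sqrt{\log(2N)\log(2s)}}}{8s^2(n+1)} . \]
The probability of needing more than $j$ rounds is at most $2sN(1-\pi)^j$. So the expected number of
rounds is $O(\log(2sN)/\pi)$.
\end{proof}

Suppose that one can check in polynomial time whether a given concept is settled, as is the case for
a fixed Boolean formula. Witnesses of an NP relation can be sampled uniformly in expected polynomial
time with an NP oracle~\cite{BGP00}. With a SAT oracle, each round therefore takes expected time
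polynomial in the size of the database and of the answers received so far.

The oracle cannot be removed without a major improvement for SAT. Given a CNF formula on $v$
variables, take its $2v$ literals as attributes, with every itemset an intent. Let $c(A)=1$ when $A$
meets every clause, and $d(A)=1$ when $A$ contains two opposite literals. Then $c\wedge\neg d$ has a
solution exactly when the formula is satisfiable. If it is not, the pairs of opposite literals and the
complements of the clauses give a certificate. So a running time of $2^{O(\sqrt{n\log s})}$ would
decide polynomial-size formulas in time $2^{O(\sqrt{v\log v})}$.

\subsection{Wide matrices without projection}

So far, a constraint on genes has been tested only at sets $f(O)$, as the projection of~\cite{JR05}
prescribes. Suppose now that the constraints are defined on all itemsets and may be tested at any of
them, while only the intents have to be settled. Certificates can then be shorter. The next theorem
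shows that once there are more than about $n^2$ genes, short certificates of this kind no longer
guarantee a subexponential cost.

\begin{theorem}\label{th:wide}
Fix $\gamma\ge1$. Consider databases with at most $n$ objects and at most $n^\gamma$ attributes, the
constraint $c\wedge\neg d$, and tests at arbitrary itemsets.
\begin{enumerate}
\item If $\gamma<2$, then $2^{o(n)}$ tests suffice whenever there is a certificate of polynomial
size.
\item If $\gamma>2$, then on instances with certificates of size $O(n^{2\gamma})$, every randomized
algorithm with success probability $2/3$ needs, in the worst case, at least
\[ 2^{\left(1-\frac1{\gamma-1}-o(1)\right)n}\quad\text{tests.} \]
\end{enumerate}
\end{theorem}

\begin{proof}
For part~1, apply Propositions~\ref{pr:algo} and~\ref{pr:N} with $\Lambda=2^{\At}$ and $R$ the set of
intents. The number of tests is $2^{O(\sqrt{n^\gamma\log n})}$.

For part~2, let $b$ be the largest integer with $q=\binom{2b}{b}\le n^{\gamma-1}$. Then
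$q\ge n^{\gamma-1}/4$ and $2b\sim(\gamma-1)\log n$. Take $r=\lfloor n/(2b)\rfloor$ groups of $2b$
objects. For each group $j$ and each $b$-subset $S$ of it, create an attribute $(j,S)$. It holds on
$S$ and on all objects outside group $j$. This gives $r$ blocks of $q$ attributes, and
$qr\le n^\gamma$.

The transversal $\{(1,S_1),\dots,(r,S_r)\}$ equals $f(S_1\cup\dots\cup S_r)$, so it is an intent.
The certificates of Proposition~\ref{pr:trans} settle all itemsets, hence all intents. So that
proposition and Lemma~\ref{le:hide} apply to this database.

Take $w=q$ and $\rho=n/q$. Then $\delta\ge1/4$ and $\ell=O(n)$, so the certificates have size
$O(n^{2\gamma})$. Moreover $\ell(1-\rho)^w\le\ell e^{-n}\le2^{-n}$ for large $n$, while
\[ \log(1/\rho^r)=r\log(q/n)\sim\frac{\gamma-2}{\gamma-1}\,n . \]
Lemma~\ref{le:hide} gives the bound.
\end{proof}

Listing all concepts from the transposed matrix and testing each of them costs at most $2^{n+1}$
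tests. As $\gamma$ grows, the exponent of this exhaustive method therefore approaches the optimal one,
even on instances where polynomially many tests would have been enough.

\section{Conclusion}\label{sec:conc}

When constraints are tested at concepts, the cost of finding the available pruning is controlled by
the smaller dimension of the matrix, for every Boolean formula. This cost is polynomial unless the
formula has a corner, the simplest example being the usual query with a monotone constraint on each
side of the concept. With a corner, the cost is $2^{(1+o(1))\sqrt{n\ln s}}$ throughout the range
$n^{\omega(1)}\le s\le2^{o(n)}$. No search order, pruning heuristic or use of randomness improves on
it in the worst case.

The lower bounds concern algorithms that evaluate the constraints, and not those that analyse their
definitions. Two quantitative questions remain open: the leading constant when $s$ is a fixed power of
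$n$, and the exact exponent in Theorem~\ref{th:wide} for $\gamma\ge2$.

\end{document}
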